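\documentclass[onecolumn,draftcls,letterpaper,11pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{A Cube-Root Law, up to Logarithms, for Anonymous\\ Cooperative Learning with Finite-Alphabet Broadcasts\\ Over Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast $n$ agents can learn an unknown hypothesis when any learning rule is allowed. The agents observe independent, identically distributed signals with finitely many values and positive likelihoods. They are anonymous, broadcast one symbol of a fixed finite alphabet per step, and do not know who hears them. Performance is the exponential decay rate of the error probability, maximized at each time over the admissible graphs. On connected undirected graphs the optimal rate is the centralized one, which is proportional to $n$. We show that on strongly connected time-varying directed graphs it is of order $n^{1/3}$, up to a factor $(\log n)^{2/3}$. On unknown fixed strongly connected graphs it is of order exactly $\sqrt n$. The impossibility bounds are nonasymptotic and hold for all randomized rules, with unlimited memory and known $n$. The corresponding learning rules use one-bit messages and have a transient polynomial in $n$.
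\end{abstract}

\section{Introduction}

The case for cooperative learning is that $n$ agents hold $n$ times as much evidence as one. A fusion center turns this evidence into an error probability whose exponent is $n$ times that of an isolated agent. A basic question about any network model is how much of this gain survives without the center.

Local rules that learn the true hypothesis were introduced in \cite{jad12}, and exponential rates for log-linear rules on fixed graphs were obtained in \cite{lal18,sha16}. Nedi\'c, Olshevsky and Uribe \cite{nou} gave nonasymptotic rates in a setting that asks very little of the network. The graphs are directed, time-varying and unknown, and an agent needs neither an identifier nor its out-degree. Their guarantee is uniform over graph sequences, but its rate can deteriorate exponentially in $n$. This leaves open whether a loss is caused by the rule or by the setting.

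Later work improved the rules. Network-independent rates are possible when out-degrees are known \cite{nou16}, or when averaging is replaced by a minimum \cite{mit21}, and learning remains exponentially fast with quantized messages \cite{mit21b}. These results concern the decay of beliefs. That rate can be inflated without changing any decision \cite{sca26}, so arbitrary rules must be compared through their error probabilities. Large deviations of linear rules on directed graphs are analyzed in \cite{baj16}. On a fixed graph with unrestricted messages, the best rule loses only a time-independent factor in error probability, and keeps the centralized exponent \cite{car26}. On undirected time-varying graphs, even anonymous agents with one-bit messages keep that exponent, as a consequence of \cite{bla26}.

For directed broadcasts, it is known that deterministic anonymous agents cannot compute averages \cite{hen15,cha24}. This does not limit the rate of learning, since random bits, and the signals themselves, break symmetry. Randomized agents can indeed estimate sums \cite{mos08}. Error exponents under anonymity have been studied for a fusion center with heterogeneous sensors \cite{che19}, and for choosing distinct names over a shared channel \cite{zha26}. We know of no earlier result on the best exponent attainable with finite messages in the setting of \cite{nou}.

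This paper determines its order, up to a logarithmic factor, for identically distributed signals and a fixed message alphabet. In the worst case, $n$ agents on a time-varying directed graph are worth about $n^{1/3}$ agents at a fusion center. On an unknown fixed directed graph they are worth about $\sqrt n$. Thus direction and time variation each cost a power of $n$, whatever the rule. The obstacle is not the volume of data, since $k$ signals can be summarized in $O(\log k)$ bits. It is the exponentially small chance that many agents are mistaken for few.

Section~\ref{model} gives the model and the results. Section~\ref{converse} proves the impossibility bounds, and Section~\ref{rules} constructs the learning rules. Section~\ref{exponents} combines the two, and Section~\ref{conclusions} lists open questions.

\subsubsection*{Notation}
Logarithms are natural. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence and $\Ent$ for Shannon entropy. Random streams are in upper case and their values in lower case. Constants hidden in $O(\cdot)$ are absolute.

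\section{Problem Setup and Main Results}\label{model}

There are $n$ agents and a finite set $\Theta$ of at least two hypotheses. At step $k=1,2,\ldots$, agent $i$ observes a signal $S_k^i$ in a finite set $\mathcal S$.

\begin{assumption}\label{a_sig}
Under hypothesis $\theta$, the signals are independent across agents and time, with common law $l(\cdot|\theta)$. These laws are distinct, and $l(s|\theta)\ge\alpha>0$ for all $s$ and $\theta$.
\end{assumption}

Let $L=\log(1/\alpha)$, and let
\[
C=\min_{\theta\ne\theta'}\ \max_{0\le\lambda\le1}\ -\log\sum_{s}l(s|\theta)^\lambda\, l(s|\theta')^{1-\lambda}
\]
be the smallest Chernoff information, so that $0<C\le L$. By Chernoff's theorem \cite{cov06}, the best error exponent of a fusion center is $nC$, and maximum likelihood attains it.

At step $k$ the agents communicate over a directed graph $\mathcal G_k$. The graph sequence is unknown to them and does not depend on their signals or random choices.

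\begin{assumption}\label{a_rule}
All agents run the same program, called a \emph{$q$-ary rule}, where $q\ge2$. At step $k$, an agent broadcasts a symbol of $\Sigma=\{0,\ldots,q-1\}$, receives the multiset of symbols of its in-neighbors in $\mathcal G_k$, and outputs an estimate $\hat\theta_k^i\in\Theta$. Symbols and estimates are arbitrary functions of the agent's signals so far, its receptions so far, and its private random bits.
\end{assumption}

The rule may depend on $n$, on the likelihoods, and on the class of admissible graph sequences. We consider three classes.
\begin{enumerate}
\item $\mathcal D_B$ contains the $B$-strongly connected sequences, as in \cite{nou}: for every $j\ge0$, the union of $\mathcal G_{jB+1},\ldots,\mathcal G_{(j+1)B}$ is strongly connected.
\item $\mathcal F$ contains the constant sequences whose graph is strongly connected.
\item $\mathcal U$ contains the sequences of connected undirected graphs.
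\end{enumerate}
For a class $\mathcal C$, the worst-case error of a rule and the optimal exponent are
\[
p_k(\mathcal C)=\sup_{\{\mathcal G_j\}\in\mathcal C}\ \max_{\theta,\,i}\ \mathbb P_\theta\big(\hat\theta_k^i\ne\theta\big),
\qquad
\mathcal E(\mathcal C)=\sup_{q\text{-ary rules}}\ \liminf_{k\to\infty}\ -\frac1k\log p_k(\mathcal C).
\]
The worst sequence may depend on $k$. Thus $p_k$ is the quantity controlled by any guarantee that is uniform over the class.

Our first result limits every rule at every time. It is proved in Section~\ref{converse}.

\begin{theorem}\label{t_conv}
Under Assumptions~\ref{a_sig} and~\ref{a_rule}, every $q$-ary rule satisfies the following for all $k\ge1$.

\noindent(1) If $J\ge1$ is an integer, $m=J2^J+1$ and $n>7m$, then
\[
p_k(\mathcal D_B)\ge\frac12\exp\Big(-k\Big[7mL+\frac{15\,qn\,4^{-J}+2\log q}{B}\Big]\Big).
\]
(2) If $m\ge1$ is an integer and $n>7m$, then
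\[
p_k(\mathcal F)\ge\frac12\exp\Big(-k\Big[7mL+\Big(\frac{3n}{m}+2\Big)\log q\Big]\Big).
\]
\end{theorem}

The second result, proved in Section~\ref{rules}, gives rules with the same trade-offs.

\begin{theorem}\label{t_ach}
Let Assumption~\ref{a_sig} hold, let $n\ge4$, and let $1\le m\le n/2$ be an integer. Put $N=c_0Bn^5|\mathcal S|\log(nqB|\mathcal S|)$, where $c_0$ is a large absolute constant and $B=1$ in part (2).

\noindent(1) There is a binary rule such that, for all $k\ge N$,
\[
p_k(\mathcal D_B)\le|\Theta|\,2^ne^{-mCk/2}+2^{-nk/(64Bm^2)}.
\]
(2) There is a $q$-ary rule such that, for all $k\ge N$,
\[
p_k(\mathcal F)\le|\Theta|\,2^ne^{-mCk/2}+q^{-nk/(160m)}.
\]
\end{theorem}

Optimizing over $m$ gives our main result.

\begin{theorem}\label{t_main}
Let Assumptions~\ref{a_sig} and~\ref{a_rule} hold. There are $c_1,c_2>0$, depending only on the likelihoods, such that for all $n\ge4$, $q\ge2$ and $1\le B\le n$,
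\begin{align}
c_1\Big(\frac nB\Big)^{1/3}&\le\mathcal E(\mathcal D_B)\le c_2\Big(\frac{qn}{B}\Big)^{1/3}\Big(\log\frac{qn}{B}\Big)^{2/3},\label{cube}\\
c_1\min\big\{n,\sqrt{n\log q}\big\}&\le\ \mathcal E(\mathcal F)\ \le c_2\min\big\{n,\sqrt{n\log q}\big\}.\label{square}
\end{align}
\end{theorem}

For comparison, $\mathcal E(\mathcal U)=nC$. By \cite[Sec.~5.1]{bla26}, anonymous agents that know $n$ can compute the relative frequencies of their $\ell$-bit inputs on $\mathcal U$, deterministically and with one-bit messages, in $O(n^2\ell+n^3\log n)$ steps. Applied repeatedly to signal counts, this reproduces the centralized decision with delay $o(k)$. For fixed $q$ and $B$, the exponents of $\mathcal U$, $\mathcal F$ and $\mathcal D_B$ therefore grow as
\[
n,\qquad n^{1/2},\qquad n^{1/3+o(1)}.
\]

Anonymity and the finite alphabet are both essential. With identifiers, the reports of Section~\ref{rules} attain $nC$ on $\mathcal D_B$, and with real-valued messages, random real numbers can serve as identifiers. In particular, Theorem~\ref{t_conv} covers anonymous finite-alphabet implementations of the rule of \cite{nou}, but not the exchange of exact beliefs.

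\section{Limits on Every Learning Rule}\label{converse}

In this section we prove Theorem~\ref{t_conv}. We build two networks, each with a long ring and a short ring of identical groups of agents. In the first network, the long ring sees data typical of $\theta_1$ and the short ring happens to see data typical of $\theta_2$. In the second, the lengths of the rings are exchanged. We show that, with a probability that is not too small, an observer cannot tell which ring is the long one.

Comparing an anonymous network with its covers is a classical idea \cite{ang80,ita90,bol02}. Here we must control the exponential cost of the confusion. Forcing all copies of a group to transmit the same symbols would give only the $\sqrt n$ bound. The cube root comes from a time-varying group of $m$ agents whose output leaks only $O(q\log^2m/m)$ nats per step.

\subsection{The networks}

Fix a rule, a horizon $k$, and two hypotheses $\theta_1,\theta_2$. The graphs have edges only at steps $B,2B,\ldots,tB$, where $t=\lfloor k/B\rfloor$, and $B=1$ in part (2). We call these steps \emph{rounds}. The \emph{seed} of an agent consists of its $k$ signals and its random bits.

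One agent, the \emph{hub}, is heard by all other agents in every round. The others are divided into \emph{modules}. A module has a \emph{center} $v^0$, a number $J\ge0$ of \emph{layers} with $w=2^J$ agents each, and possibly some \emph{spare} agents. In each round, an agent $v^j$ is selected from each layer $j$, uniformly and independently of everything else. The edges inside the module are the path
\[
v^0\to v^1\to\cdots\to v^J
\]
and an edge from every other agent of the module to the center. The \emph{output} of the module is the symbol of $v^J$. A module \emph{feeds} another if, in each round, its agent $v^J$ is heard by the center of the other.

A \emph{standard} module has $m$ agents. In part (1) it has $J$ layers and no spare agents. In part (2) it has $J=0$ and $m-1$ spare agents.

The network $\mathcal N(a,a')$ has a first ring of $2a$ standard modules, each feeding the next cyclically, and a second such ring of $2a'$ modules. One module of each ring also feeds the \emph{gate}, which is a standard module with $b$ extra spare agents. The hub hears only the agent $v^J$ of the gate. Every agent has a path to the hub, so the graph of each round is strongly connected. The sequence thus lies in $\mathcal D_B$, and in part (2) it lies in $\mathcal F$.

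Since $n>7m$, we can fix an even $a\ge2$ and $0\le b<4m$ with
\[
n=(2a+3)m+b+1.
\]
Then $\mathcal N(a,1)$ and $\mathcal N(1,a)$ both have exactly $n$ agents, and $a\le n/(2m)$.

Call \emph{block} any device that emits one symbol per round, as a function of its own randomness and of its inputs from earlier rounds. Its \emph{kernel} is the probability that it emits a given word of $\Sigma^t$ when fed given input words. The hub is a block. So is a module, whose randomness consists of its seeds and selections. A \emph{closed system} is a finite family of independent blocks in which every input is the output of some block. We will repeatedly use the following fact.

\emph{Product rule: in a closed system, the joint law of the output streams is the product of the kernels.} Indeed, by induction on the rounds, the system produces given words if and only if each block, fed with those words, emits its own word. These events are independent.

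\subsection{The output of a module reveals little}

We first need a version, for exchangeable variables, of the classical risk bound for Laplace's add-one estimator.

\begin{lemma}\label{l_lap}
Let $\zeta_1,\ldots,\zeta_w\in\Sigma$ be exchangeable and let $1\le r\le w/2$. Let $A(\sigma)$ count the occurrences of $\sigma$ among $\zeta_1,\ldots,\zeta_r$, and put $\hat\mu(\sigma)=(A(\sigma)+1)/(r+q)$. If $\mu$ is the empirical law of $\zeta_{r+1},\ldots,\zeta_w$, then $\mathbb E\,D(\mu\|\hat\mu)\le2q/r$.
\end{lemma}

\begin{proof}
By Jensen's inequality, applied twice,
\[
\mathbb E\,D(\mu\|\hat\mu)\le\log\mathbb E\sum_\sigma\frac{\mu(\sigma)^2}{\hat\mu(\sigma)}
=\log\Big(\frac{r+q}{(w-r)^2}\sum_{u,v>r}\mathbb E\,\frac{\mathbf 1\{\zeta_u=\zeta_v\}}{A(\zeta_u)+1}\Big).
\]
Fix $u>r$, put $I=\{1,\ldots,r,u\}$, and let $A_I(\sigma)$ count the occurrences of $\sigma$ over $I$. Then $A(\zeta_u)+1=A_I(\zeta_u)$.

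If $v\ne u$, the $r+1$ variables $\mathbf 1\{\zeta_i=\zeta_v\}/A_I(\zeta_i)$, $i\in I$, have equal means and sum to at most $1$. So the term $(u,v)$ is at most $1/(r+1)$. The variables $1/A_I(\zeta_i)$, $i\in I$, have equal means and sum to at most $q$. So the term $(u,u)$ is at most $q/(r+1)$. Hence
\[
\mathbb E\,D(\mu\|\hat\mu)\le\log\Big[\Big(1+\frac{q-1}{r+1}\Big)\Big(1+\frac{q-1}{w-r}\Big)\Big]\le\frac{2q}{r}.
\]
\end{proof}

Put $\gamma=5qJ2^{-J}$ if $J\ge1$, and $\gamma=\log q$ if $J=0$. The next lemma says that a module can be imitated, at a cost of $\gamma$ per round, by a device that listens only to the hub.

\begin{lemma}\label{l_leak}
Consider a module in a closed system, all of whose agents have the same signal law. Let $K$ be its kernel, $Y$ its output stream, $H$ the hub's stream, and $G$ the stream or streams that feed it. There is a block, its \emph{surrogate}, whose only input is $H$ and whose kernel $Q$ satisfies
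\[
\mathbb E\log\frac{K(Y|G,H)}{Q(Y|H)}\le\gamma t.
\]
\end{lemma}

\begin{proof}
If $J=0$, let the surrogate emit independent uniform symbols and use $K\le1$. Now let $J\ge1$, and \emph{mark} the first $r_j=2^{j-1}$ agents of layer $j$.

In round $s$, let $X_s^j$ be the symbol of $v^j$, so that $Y_s=X_s^J$. For $j\ge1$, let $I_s^j=v^j$ if $v^j$ is marked, and $I_s^j=*$ otherwise. Say that $X_s^j$ is \emph{recorded} if $j=J$ or $I_s^{j+1}\ne*$. Let $R_0$ be the seeds of the marked agents, and let $R_s$ consist of $I_s=(I_s^1,\ldots,I_s^J)$ and the recorded symbols of round $s$.

A marked agent hears only the hub and recorded symbols. Its symbol in round $s$ is therefore a function of $R_0,\ldots,R_{s-1}$ and $H_1,\ldots,H_{s-1}$. Let $\hat\mu_s^j$ be the add-one estimator formed from the symbols of the marked agents of layer $j$ in round $s$. Let $\mu_s^j$ be the empirical law of the symbols of the unmarked agents of that layer.

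Permuting the agents of a layer, together with their seeds and selections, preserves the law of the system and changes nothing that any other agent hears. So the symbols of a layer in round $s$ are exchangeable, and Lemma~\ref{l_lap} gives
\begin{equation}\label{e_lap}
\mathbb E\,D(\mu_s^j\|\hat\mu_s^j)\le2q/r_j.
\end{equation}

The surrogate simulates only the marked agents. It draws $R_0$ and each $I_s$ from their true laws. It then generates the recorded symbols independently, as follows, and emits $X_s^J$.
\begin{itemize}
\item $X_s^0$ is uniform on $\Sigma$.
\item If $j\ge1$ and $I_s^j\ne*$, then $X_s^j$ is the symbol of the simulated agent $I_s^j$.
\item If $j\ge1$ and $I_s^j=*$, then $X_s^j$ has law $\hat\mu_s^j$.
\end{itemize}

Let $\xi$ be the randomness of all other blocks. Given $\xi$, their streams up to round $s$ are functions of $Y_1,\ldots,Y_{s-1}$. Let $P$ be the law of $(\xi,R_0,\ldots,R_t)$, and let $\widetilde P$ be its law when the surrogate replaces the module. The pair $(\xi,R_0)$ has the same law under both. By the chain rule, $D(P\|\widetilde P)$ is the sum over $s$ of the expected divergences between the two conditional laws of $R_s$ given $(\xi,R_0,\ldots,R_{s-1})$.

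By convexity, the $s$-th term can only increase if we condition the true law further, on all seeds and all selections before round $s$. This fixes the symbols of all agents of the module in round $s$, while the selections of that round remain independent and uniform. Given also $I_s$, the $X_s^j$ are then independent, $X_s^0$ is constant, and $X_s^j$ has law $\mu_s^j$ when $I_s^j=*$. For $j<J$, the symbol $X_s^j$ is recorded with probability $r_{j+1}/w$. By \eqref{e_lap}, the $s$-th term is at most
\[
\frac{r_1}{w}\log q+\sum_{j=1}^{J-1}\frac{r_{j+1}}{w}\cdot\frac{2q}{r_j}+\frac{2q}{r_J}=\frac{\log q+4qJ}{w}\le\gamma.
\]
Thus $D(P\|\widetilde P)\le\gamma t$.

Given $\xi$, the event $Y=y$ has probability $K(y|g,h)$ under $P$ and $Q(y|h)$ under $\widetilde P$, where $g$ and $h$ are the streams determined by $\xi$ and $y$. So the expectation in the lemma is the divergence between the two laws of $(\xi,Y)$. The data processing inequality completes the proof.
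\end{proof}

\subsection{A long ring can imitate a short one}

For $i=1,2$, let $K_{i,h}(x,y)$ be the probability that a standard module with signal law $l(\cdot|\theta_i)$ emits $y$, when it is fed $x$ and the hub's stream is $h$. Each $K_{i,h}$ is a stochastic matrix indexed by $\Sigma^t$.

We use an auxiliary system, of which we need only the law. Run the given rule on the small network $\mathcal N(1,1)$, with signal law $l(\cdot|\theta_2)$ in the second ring and $l(\cdot|\theta_1)$ elsewhere. Let $U,V$ be the streams of the first ring and $U',V'$ those of the second, where $V$ and $V'$ feed the gate. Let $Z$ and $H$ be the streams of the gate and the hub. Using matrix powers, define
\[
W_1=K_{1,H}^{2a}(V,V),\qquad W_2=K_{2,H}^{2a}(V',V').
\]
Both lie in $[0,1]$.

\begin{lemma}\label{l_ring}
In the auxiliary system, $\mathbb E\log W_i\ge-3a\gamma t-t\log q$ for $i=1,2$.
\end{lemma}

\begin{proof}
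The two cases have the same proof, so take $i=1$ and write $K_h=K_{1,h}$. For each of the six streams $X$, let $\kappa_X$ be the expectation of minus the logarithm of the kernel that emits $X$, evaluated at the actual streams. For example, $\kappa_U=-\mathbb E\log K_H(V,U)$. By the product rule, the joint entropy of the six streams is $\kappa=\sum_X\kappa_X$.

Delete the module that emits $U$, and replace the module that emits $V$ by its surrogate. No remaining block listens to $U$, so we obtain a closed system, whose product of kernels is a probability law. Entropy is at most cross-entropy with this law. Hence Lemma~\ref{l_leak} gives
\[
\Ent(V,U',V',Z,H)\le\kappa-\kappa_U+\gamma t.
\]
Alternatively, delete the module that emits $V$, and replace both the gate and the module that emits $U$ by their surrogates. This gives
\[
\Ent(U,U',V',Z,H)\le\kappa-\kappa_V+2\gamma t.
\]
Subtracting each bound from $\kappa$, and using that conditioning reduces entropy, we obtain
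\begin{equation}\label{e_ent}
\Ent(U|V,H)+\Ent(V|U,H)\ge\kappa_U+\kappa_V-3\gamma t.
\end{equation}

Define the symmetric matrix $M_h(x,y)=\sqrt{K_h(x,y)K_h(y,x)}$. Average the weight of each closed walk with that of its reversal, and apply the inequality of arithmetic and geometric means. Together with the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{e_cs}
K_h^{2a}(v,v)\ge M_h^{2a}(v,v)=\sum_xM_h^a(v,x)^2\ge q^{-t}\Big(\sum_xM_h^a(v,x)\Big)^2.
\end{equation}

We bound the last sum by the entropy method for counting walks; see, e.g., \cite{kop11}. Given $H$, let $X_0=V,X_1,\ldots,X_a$ be a Markov chain. Its odd steps use the conditional law of $U$ given $(V,H)$, and its even steps use that of $V$ given $(U,H)$. Then $(X_{j-1},X_j,H)$ is distributed as $(V,U,H)$ for odd $j$, and as $(U,V,H)$ for even $j$. Let $\pi$ be the conditional law of $(X_1,\ldots,X_a)$ given $(X_0,H)$. By Jensen's inequality,
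\begin{align*}
\mathbb E\log\sum_xM_H^a(V,x)&\ge\mathbb E\log\frac{\prod_{j=1}^aM_H(X_{j-1},X_j)}{\pi(X_1,\ldots,X_a|X_0,H)}\\
&=\frac a2\big[\Ent(U|V,H)+\Ent(V|U,H)-\kappa_U-\kappa_V\big].
\end{align*}
By \eqref{e_ent}, this is at least $-3a\gamma t/2$. Now apply \eqref{e_cs}.
\end{proof}

\begin{proof}
(\textit{Theorem~\ref{t_conv}})
Let $F_i(z,h,\hat\theta|v,v')$ be the product of the kernels of the gate and the hub under $\theta_i$, where the hub's estimate $\hat\theta$ at step $k$ is appended to its output. Let $P_0$, $P_1$ and $P_2$ be the laws of $(V,V',Z,H,\hat\theta)$ in the auxiliary system, in $\mathcal N(a,1)$ under $\theta_1$, and in $\mathcal N(1,a)$ under $\theta_2$. In each system, $V$ and $V'$ are the streams that feed the gate. Summing the product rule over the other streams gives
\begin{align*}
P_0&=K_{1,h}^{2}(v,v)\,K_{2,h}^{2}(v',v')\,F_1,\\
P_1&=K_{1,h}^{2a}(v,v)\,K_{1,h}^{2}(v',v')\,F_1,\\
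P_2&=K_{2,h}^{2}(v,v)\,K_{2,h}^{2a}(v',v')\,F_2.
\end{align*}
Since $l(s|\theta)\ge\alpha\,l(s|\theta')$, changing the signal law of one agent multiplies any probability by at least $\alpha^k$. A short ring has $2m$ agents, and the gate and the hub together have at most $5m$. Entries of stochastic matrices are at most $1$. Therefore, pointwise,
\[
P_1\ge\alpha^{2mk}W_1P_0,\qquad P_2\ge\alpha^{7mk}W_2P_0.
\]
The worst-case error is at least the error averaged over the random selections. Using $\min\{W_1,W_2\}\ge W_1W_2$, Jensen's inequality and Lemma~\ref{l_ring}, we get
\begin{align*}
2p_k&\ge P_1(\hat\theta\ne\theta_1)+P_2(\hat\theta\ne\theta_2)\ge\sum\min\{P_1,P_2\}\\
&\ge\alpha^{7mk}\,\mathbb E[W_1W_2]\ge\exp\big(-7mLk-6a\gamma t-2t\log q\big).
\end{align*}
Finally, $t\le k/B$ and $6a\gamma\le3n\gamma/m$. The last quantity is at most $15qn4^{-J}$ in part (1), and equals $(3n/m)\log q$ in part (2).
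\end{proof}

The two random graph sequences do not depend on the rule. By conditioning, Theorem~\ref{t_conv} therefore remains true if the agents also share a common random string.

\section{Learning Rules with Nonasymptotic Guarantees}\label{rules}

In this section we prove Theorem~\ref{t_ach}. The agents do not try to obtain $n$ distinct names. They settle for $m$ distinct labels and use the data of one agent per label. While there are fewer than $m$ labels, many agents share a label, and their random choices are very unlikely to agree.

Group the steps into \emph{slots} of $B$ steps, and let each agent repeat one symbol throughout a slot. An agent then learns the set of symbols sent by its in-neighbors in a strongly connected graph. We use three standard procedures; compare \cite{kuh10,bla26}.
\begin{itemize}
\item \emph{Flood} from a set $A$. An agent sends $1$ if it is in $A$ or has received a $1$ during the flood, and sends $0$ otherwise. Its \emph{arrival time} is $0$ if it is in $A$. Otherwise it is the first slot of the flood in which it receives a $1$, or $\infty$ if there is none. If $A\ne\emptyset$, every slot reaches a new agent until all are reached.
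\item \emph{Or}. A flood of $n$ slots tells all agents whether $A$ is empty.
\item \emph{List}. If each agent holds an $\ell$-bit string, all agents learn the set of strings, without multiplicities. They proceed by prefix length, and test the two extensions of each occurring prefix by two calls to Or. With padding, this takes exactly $2n^2\ell$ slots.
\end{itemize}

A \emph{labeling} with $g$ labels gives each agent a label in $\{1,\ldots,g\}$, so that every label is used and all agents know $g$. A \emph{class} is the set of agents with a given label.

A \emph{$(T,\beta)$-test} is a procedure that applies to any labeling with $g<m$. It lasts a commonly known number of slots, at most $T-n$, and leaves each agent with a \emph{record} of a commonly known length of $O(n^2\log(nq))$ bits. Agents may also raise a \emph{flag}. We require two properties.
\begin{itemize}
\item[(T1)] Given the past, the probability that no flag is raised is at most $\beta^{-n^2/2}$.
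\item[(T2)] If a flag is raised, the pairs (label, record) take more than $g$ values.
\end{itemize}

The idea of the first test is to stop each flood after $m$ slots instead of $n$. A flood that is too slow is as useful as a disagreement, because its arrival times already distinguish $m$ agents.

\begin{lemma}\label{l_dyn}
On $\mathcal D_B$ there is a binary $(2nm^2,2)$-test.
\end{lemma}

\begin{proof}
A \emph{trial} for a class goes as follows. Each member tosses a fair coin. The network floods for $m$ slots from the members that tossed $0$, and then for $m$ slots from those that tossed $1$. In one more slot, each agent sends $1$ if the second flood reached it, and $0$ otherwise. An agent raises its flag if it was reached by both floods or by neither, or if in the last slot it hears a bit different from its own.

The test runs $n$ trials for each class, and an agent's record lists all its arrival times. The duration is $ng(2m+1)\le2nm^2-n$.

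If a trial raises no flag, then by strong connectivity all agents sent the same last bit. So all were reached by the same single flood, and all coins of the class were equal. This happens in all trials with probability at most $2^{-n(n-g)}\le2^{-n^2/2}$, which proves (T1).

Suppose that a trial raises a flag. If its coins differ, then two members of the class have different records, because the arrival time $0$ identifies the coin. If its coins agree, one flood reaches nobody. The other cannot have reached everybody, since no flag would then be raised. So each of the arrival times $0,1,\ldots,m$ occurs, and there are more than $g$ distinct records. This proves (T2).
\end{proof}

On a fixed graph, pipelining saves a factor of order $m$.

\begin{lemma}\label{l_fix}
On $\mathcal F$ there is a $q$-ary $(5nm,q)$-test.
\end{lemma}

\begin{proof}
Each agent draws a uniform word of $\Sigma^n$, which is its record. For each class, the network runs four stages, lasting $5n$ steps in total. The test thus lasts $5ng\le5nm-n$ steps.

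\emph{Stage 1.} A flood of $n$ steps from the class gives agent $i$ its distance $d_i$ from the class.

\emph{Stage 2.} For $r=0,\ldots,n-1$, the agents at distance $r$ send $1$ and the others send $0$. Agent $i$ learns the number $\nu_i(r)$ of its in-neighbors at distance $r$. If $d_i\ge1$, then $\nu_i(d_i-1)\ge1$, and $\nu_i(r)=0$ for $r<d_i-1$.

\emph{Stage 3.} Each agent builds a word $x^i\in\Sigma^n$, with the convention that $x^i_p=0$ for $p\notin\{1,\ldots,n\}$. For a member of the class, $x^i$ is its record. At step $s=1,\ldots,2n$, agent $i$ sends $x^i_{s-d_i}$. If $d_i\ge1$ and $1\le s-d_i+1\le n$, it then removes from the received multiset $\nu_i(r)$ copies of $x^i_{s-r}$ for each $r\ge d_i$. It sets $x^i_{s-d_i+1}$ equal to the smallest remaining symbol, or to $0$ if the removal is impossible.

\emph{Stage 4.} At step $p=1,\ldots,n$, agent $i$ sends $x^i_p$. It raises its flag if it hears a different symbol.

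If no flag is raised, strong connectivity forces all words $x^i$ to be equal, so the members of the class have equal records. This happens for all classes with probability at most $q^{-n(n-g)}$, which proves (T1).

Conversely, suppose that all members have the same record $x$. By induction on $s$, every agent at distance $r$ sends $x_{s-r}$ at step $s$ of Stage 3, because each removal leaves only copies of $x_{s-d_i+1}$. So $x^i=x$ for all $i$, and no flag is raised. This proves (T2).
\end{proof}

\begin{proof}
(\textit{Theorem~\ref{t_ach}})
Given a $(T,\beta)$-test, the rule runs two processes in alternate slots.

The \emph{labeling process} starts with $g=1$. While $g<m$, it runs the test and then applies Or to the flags, which takes at most $T$ slots in total. If a flag was raised, it applies List to the pairs (label, record), and each agent takes the rank of its pair as its new label. By (T2), this increases $g$.

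The \emph{reporting process} applies List repeatedly. An agent's string consists of its label and the counts of its signals so far, both taken at the start of the report. When a report ends, each agent keeps the lexicographically first string of each label and adds up the counts. It outputs a maximum likelihood hypothesis for these counts until the next report ends. Before the first report ends, outputs are arbitrary.

The schedule of reports is deterministic. A report that starts by step $k$ lasts $O(Bn^2|\mathcal S|\log(nk))$ steps. So for $k\ge N$ and $c_0$ large, the last report completed by step $k$ starts after a deterministic number $k'\ge k/2$ of steps.

Suppose that $g\ge m$ at that time and that the estimate is wrong. Then there are a set $I$ of at least $m$ agents and a hypothesis $\theta'\ne\theta$ such that the first $k'$ signals of the agents in $I$ are at least as likely under $\theta'$ as under $\theta$. For fixed $I$ and $\theta'$, the Chernoff bound gives this event probability at most $e^{-mk'C}$. The union bound over $I$ and $\theta'$ gives the term $|\Theta|2^ne^{-mCk/2}$.

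Suppose instead that $g<m$ at that time. The labeling process has had at least $k/(4B)-1$ slots. It has started fewer than $m$ calls to List, which take $O(n^5\log(nq))$ slots in total. Also $T\le5n^3$. So for $c_0$ large it has completed at least $R=\lceil k/(6BT)\rceil\ge2m$ tests. Fewer than $m$ of them raised a flag, so at least half of the first $R$ raised none. By (T1) and a union bound over the set of those tests, this has probability at most
\[
2^R\beta^{-Rn^2/4}\le\beta^{-3Rn^2/16}\le\beta^{-n^2k/(32BT)},
\]
where we used $\beta\ge2$ and $n\ge4$. Substituting the values of $T$ and $\beta$ from Lemmas~\ref{l_dyn} and~\ref{l_fix} gives the second term in each part.
\end{proof}

\section{The Optimal Exponents}\label{exponents}

It remains to choose the parameters in the two bounds.

\begin{proof}
(\textit{Theorem~\ref{t_main}})
Put $y=\sqrt{n\log q}$, so that $y>1$. The lower bounds follow from Theorem~\ref{t_ach}, with $m=\lfloor(n/B)^{1/3}\rfloor$ in part (1) and $m=\lfloor\min\{y,n/2\}\rfloor$ in part (2).

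For the upper bounds, a fusion center can simulate any rule, so $\mathcal E\le nC\le nL$ for both classes. In particular, $\mathcal E\le7mL$ whenever the condition $n>7m$ of Theorem~\ref{t_conv} fails.

For \eqref{cube}, put $x=qn/B$, so that $x\ge q\ge2$. Let $J\ge1$ be the least integer with $J8^J\ge x$. Then $J8^J\le16x$ and $J=O(\log x)$, so
\[
x4^{-J}\le J2^J=J^{2/3}(J8^J)^{1/3}=O\big(x^{1/3}(\log x)^{2/3}\big).
\]
Whether or not $n>7(J2^J+1)$, we have
\[
\mathcal E(\mathcal D_B)\le7(J2^J+1)L+15x4^{-J}+2\log x,
\]
which proves \eqref{cube}.

For \eqref{square}, take $m=\lceil y\rceil\le2y$. If $n>7m$, then $\log q=y^2/n\le y$, and Theorem~\ref{t_conv} gives $\mathcal E(\mathcal F)\le14Ly+5y$. Otherwise $\mathcal E(\mathcal F)\le14Ly$. Together with $\mathcal E(\mathcal F)\le nL$, this proves \eqref{square}.
\end{proof}

\section{Conclusions and Future Work}\label{conclusions}

For anonymous agents with identically distributed signals and a fixed broadcast alphabet, a polynomial loss on directed graphs cannot be removed by a better rule. The optimal worst-case error exponent is of order $\sqrt n$ on fixed graphs. On $B$-strongly connected sequences with $B\le n$, it is of order $(n/B)^{1/3}$ up to a logarithmic factor. One-bit messages attain these orders.

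Several questions remain. We do not know whether the logarithm in \eqref{cube} is necessary. The two sides of \eqref{cube} also separate when $q$ grows polynomially in $n$. For messages of $O(\log n)$ bits and $B=1$, our results place the exponent only between the orders $n^{1/3}$ and $\sqrt{n\log n}$. We have not optimized the transient $N$. Finally, it would be useful to know the optimal exponent when the agents' signals differ in quality, and when the graph sequence must be chosen once for all horizons.

\begin{thebibliography}{99}
\bibitem{jad12} A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol.~76, 2012.
\bibitem{lal18} A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{sha16} S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
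\bibitem{nou} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Nonasymptotic convergence rates for cooperative learning over time-varying directed graphs,'' in \emph{Proc. American Control Conf.}, 2015 (preprint 2014).
\bibitem{nou16} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Network independent rates in distributed learning,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{mit21} A.~Mitra, J.~A. Richards, and S.~Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{mit21b} A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed inference with sparse and quantized communication,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
\bibitem{sca26} F.~Scala, M.~Carpentiero, V.~Matta, and A.~H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.
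\bibitem{baj16} D.~Bajovi\'c, J.~M.~F. Moura, J.~Xavier, and B.~Sinopoli, ``Distributed inference over directed networks: Performance limits and optimal design,'' arXiv:1504.07526, 2015.
\bibitem{car26} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{bla26} T.~Blanc, G.~A. Di~Luna, and G.~Viglietta, ``Computing in anonymous dynamic networks with one-bit communications,'' arXiv:2607.08358, 2026.
\bibitem{hen15} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf.}, 2015.
\bibitem{cha24} B.~Charron-Bost and P.~Lambein-Monette, ``Brief announcement: Know your audience,'' in \emph{Proc. ACM PODC}, 2024.
\bibitem{mos08} D.~Mosk-Aoyama and D.~Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
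\bibitem{che19} W.-N. Chen and I-H. Wang, ``Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity,'' arXiv:1805.03554, 2018.
\bibitem{zha26} R.~Zhang, R.~Combes, and S.~Yang, ``Symmetry breaking over multiway channels,'' arXiv:2611.09466, 2026.
\bibitem{cov06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{ang80} D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. ACM STOC}, 1980.
\bibitem{ita90} A.~Itai and M.~Rodeh, ``Symmetry breaking in distributed networks,'' \emph{Inform. Comput.}, vol.~88, 1990.
\bibitem{bol02} P.~Boldi and S.~Vigna, ``Fibrations of graphs,'' \emph{Discrete Math.}, vol.~243, 2002.
\bibitem{kop11} S.~Kopparty and B.~Rossman, ``The homomorphism domination exponent,'' \emph{European J. Combin.}, vol.~32, 2011.
\bibitem{kuh10} F.~Kuhn, N.~Lynch, and R.~Oshman, ``Distributed computation in dynamic networks,'' in \emph{Proc. ACM STOC}, 2010.
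\end{thebibliography}

\end{document}
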